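# Minimax-Optimal Learning of Strange Attractors from a Single Trajectory

Claude

*Autonomous unpublished manuscript*

## Abstract

The long-run behavior of a chaotic system is described by its physical measure, which typically has no density and lives on a fractal attractor. Learned emulators are widely used to reproduce this measure, but the number of observations needed has remained unknown. This paper studies the question for uniformly hyperbolic attractors observed along one trajectory of length $n$. We propose an algorithm, RCM, that learns the physical measure in Wasserstein distance at rate $\widetilde O(n^{-\beta/D})$, and we prove a matching lower bound. Here $\beta\ge2$ is the smoothness of the unknown map and $D$ is the box dimension of the attractor, which need not be an integer. The upper bound holds whenever $D\ge\beta^2/(\beta-1)$, and in particular whenever $D\ge\beta+2$. Time averaging attains only $n^{-1/D}$, so using the dynamics multiplies the exponent by $\beta$. The lower bound holds even for learners that evaluate the map at points of their choice.

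## 1 Introduction

Chaotic dynamics arise throughout the physical sciences. Individual trajectories cannot be forecast far ahead, so the object of interest is the distribution of states that a typical trajectory visits. This distribution is called the physical, or Sinai–Ruelle–Bowen (SRB), measure (Young, 2002). Trajectories are expensive to obtain, and it is therefore important to know how much a single one reveals.

There are two standard approaches. *Time averaging* returns the empirical distribution of the observed states. On a $D$-dimensional attractor, its Wasserstein error is of order $n^{-1/D}$, as for independent samples (Dudley, 1969; Weed and Bach, 2019). *Emulation* fits the one-step map by regression and then runs the fitted map for a long time.

Experiments show that an emulator with small one-step error can have poor long-run statistics. This has led to training objectives that also match the observed distribution (Jiang et al., 2023; Schiff et al., 2024; Melo et al., 2026; Huang et al., 2026). Park et al. (2024) ask for the sample complexity of learning the physical behavior of a system, with Wasserstein distance as the loss. Their guarantee assumes accurate Jacobians and typical shadowing orbits, and it gives no rate in $n$.

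To our knowledge, the optimal rate is unknown even for uniformly hyperbolic attractors. Density estimation for dynamical systems (Hang et al., 2018) does not apply, because the measure is singular. Moreover, the dynamics amplify fine-scale errors of an emulator into large-scale errors of its statistics.

**Table 1.** Wasserstein error for $\beta\ge2$ and $D\ge\beta^2/(\beta-1)$. Tildes suppress logarithmic factors.

| Method | Error |
|---|---|
| Time averaging | $\widetilde\Theta(n^{-1/D})$ |
| Uncorrected emulator (Corollary 1 and Lemma 4) | $\widetilde O(n^{-(\beta-1)/D})$ |
| RCM (Theorem 1) | $\widetilde O(n^{-\beta/D})$ |
| Any method (Theorem 2) | $\Omega(n^{-\beta/D})$ |

**Contribution.** We first show that the gap between the statistics of a system and of its emulator is, up to a controlled remainder, an average of one-step residuals (Lemma 2). Only values of the two maps on the true attractor enter this average.

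We then introduce residual-corrected matching (RCM). It estimates the gap on held-out transitions, with a separate amount of smoothing for each spatial scale. It returns an emulator that matches the corrected statistics and attains the rate $\widetilde O(n^{-\beta/D})$. The ambient dimension affects only constants.

Finally, we prove that this rate is optimal by constructing hard attractors of every dimension strictly between one and the ambient dimension. For $D<\beta^2/(\beta-1)$, we obtain the upper bound $\widetilde O(n^{-(\beta-1)/\beta})$ and do not determine the optimal rate. Our results are statistical, and we make no claim of computational efficiency.

## 2 Related Work

McGoff et al. (2015) survey inference for dynamical systems. Adams and Nobel (2001) reconstruct a map consistently from one orbit. Chazottes and Gouëzel (2012) prove concentration inequalities for functions of an orbit, including its empirical measure. Louw and Ortega (2025) show that sufficiently accurate models of structurally stable systems reproduce long-run statistics. For independent data, optimal Wasserstein rates are known for smooth densities on cubes and manifolds (Niles-Weed and Berthet, 2022; Divol, 2022).

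Our analysis uses two ideas from smooth ergodic theory. The first is to represent measures by densities on unstable discs, known as standard pairs (Dolgopyat, 2004). The second is to separate stable and unstable directions in frequency space (Baladi and Tsujii, 2007). Classical perturbation results for SRB measures (Ruelle, 1997; Gouëzel and Liverani, 2006) measure the perturbation in a smooth norm near the attractor. We need its average size on the attractor, since that is what the data control.

The outline of our estimator also appears in imitation learning: split the data, simulate a model fitted on one half, add a term from the other half, and match the result (Rajaraman et al., 2020; Swamy et al., 2022; Xu et al., 2023). Our added term has the form of a value-function control variate (Henderson and Glynn, 2002; Jiang and Li, 2016). In a chaotic system, the value function oscillates on exponentially small scales. The main task is to smooth it without introducing bias against a singular measure.

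## 3 Background

**Notation.** The state space is the torus $\mathbb T^d$, with distance $|z-z'|$. Bounded regions of $\mathbb R^d$ are included by rescaling. We write $\mu(f)=\int f\,d\mu$, and $F_*\mu$ is the image of $\mu$ under $F$.

The norm $\|g\|_{C^\sigma}$ bounds the derivatives of order less than $\sigma$, together with the $(\sigma-\lceil\sigma\rceil+1)$-Hölder seminorm of the highest ones. In particular, $\|g\|_{C^1}=\|g\|_\infty+\operatorname{Lip}(g)$. Matrices carry the operator norm. Throughout, $\beta\ge2$ and $s=\beta-1$.

**Hyperbolic Attractors.** A hyperbolic map expands $k$ directions and contracts the other $d-k$, where $1\le k<d$. We describe its coarse geometry by a compact set $K$, an open set $U\supset K$, and a continuous field of quadratic forms $Q_z$ on $\mathbb T^d$. The sign of $Q_z$ separates the two kinds of directions. We also fix constants $A,B\ge1$ and $D>0$.

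**Definition 1.** An *$m$-plaque of order $\sigma$* is a pair $(F,\rho)$ with the following properties.

- $F$ maps the unit ball $\mathbb B^m$ into $\mathbb T^d$, with $\|DF\|_{C^\sigma}\le A$ and $|DF(t)v|\ge|v|/A$.
- $\rho\ge0$ is supported in $\frac12\mathbb B^m$, with $\|\rho\|_{C^\sigma}\le A$.

A plaque is *unstable* if $m=k$, $\sigma=s$, its image lies in $K$, and $Q\ge0$ on its tangent spaces. It is *stable* if $m=d-k$, $\sigma=1$, and $Q\le0$ on its tangent spaces. A probability measure is *standard* if it equals $\int F_*(\rho\,dt)\,d\Pi$ for a probability measure $\Pi$ on unstable plaques.

Let $\mathcal C$ be the class of maps $T:\mathbb T^d\to\mathbb T^d$ that satisfy the following assumption.

**Assumption 1.**

**(a) Smoothness and cones.** We have $\|DT\|_{C^s}\le B$ and $T(K)\subset K$. For $z\in K$, if $Q_z(v)\ge0$, then $Q_{Tz}(DT(z)v)\ge|v|^2/B$.

**(b) Stable leaves.** There is a probability measure $\Pi$ on stable plaques $(G,\varrho)$ satisfying $\sup_{j\ge0}\operatorname{Lip}(T^j\circ G)\le B$, such that
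$$\int G_*(\varrho\,dt)\,d\Pi=\mathrm{Leb}\ \text{ on }U,\qquad \int G_*(dt)\,d\Pi\le B\,\mathrm{Leb}.$$

**(c) Physical measure.** $T$ preserves a standard measure $\mu_T$. For each $r\in(0,1]$, its support is covered by at most $Br^{-D}$ balls of radius $r$.

**(d) Mixing.** Let $z_0$ have a standard law, and let $z_t=T^tz_0$. For all integers $L,N\ge1$, there is a coupling with independent $Z_1,\dots,Z_N\sim\mu_T$ such that
$$\mathbb E\max_{i\le N}|z_{iL}-Z_i|\le BNe^{-L/B}.$$

Part (d) makes $\mu_T$ unique. The assumption attaches explicit constants to classical properties, as the next proposition shows.

**Proposition 1.** *Let $T$ be a $C^\beta$ map, with continuous derivatives of order $\beta$ if $\beta$ is an integer. Suppose that $T$ is a diffeomorphism near a topologically mixing hyperbolic attractor with unstable dimension $k$ and upper box dimension less than $D$. Then $T$ satisfies Assumption 1 for some $K,U,Q,A,B$, and $\mu_T$ is its SRB measure.*

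**Learning Problem.** The learner knows $\mathcal C$ and observes $z_0,\dots,z_n$, where $z_{t+1}=Tz_t$ for an unknown $T\in\mathcal C$. The initial law is any standard measure. For suitable $A$, this includes a smooth density near the attractor. The learner knows neither the attractor nor its leaves. The loss is
$$W_1(\widehat\mu,\mu_T)=\sup_{\operatorname{Lip}(\phi)\le1}\big(\widehat\mu(\phi)-\mu_T(\phi)\big).$$
Constants $c,C>0$ depend only on the data defining $\mathcal C$, and $n$ is sufficiently large. All proofs are in the appendix.

## 4 Warm-up: Rolling Out an Emulator

Let $T'\in\mathcal C$ be an emulator, with one-step error $e_{T'}(z)=|Tz-T'z|$. For an observable $f$ and a horizon $J$, consider the emulator's value function
$$u=\sum_{j=0}^{J-1}f\circ T'^j.$$
Since $\mu_T$ is $T$-invariant, the sum telescopes:
$$\mu_T(u\circ T-u\circ T')=\mu_T(f)-\mu_T(f\circ T'^J).\tag{1}$$
The right side tends to $\mu_T(f)-\mu_{T'}(f)$, and the left side can be estimated from observed transitions. However, $\operatorname{Lip}(u)$ grows exponentially in $J$, so the integrand need not be small when $e_{T'}$ is small.

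We therefore smooth $u$. Fix an even Schwartz function $\varphi$ whose Fourier transform equals one on $\{|\xi|\le1\}$ and vanishes on $\{|\xi|\ge2\}$. For any kernel $\kappa$, put $\kappa_\Omega=\Omega^d\kappa(\Omega\,\cdot)$. Define
$$S_\Omega u=\varphi_\Omega*u,\qquad \Delta_\Omega=S_{2\Omega}-S_\Omega,$$
where functions on the torus are extended periodically. Then
$$\operatorname{Lip}(S_\Omega u)\le C\Omega\|u\|_\infty,\qquad \|u-S_\Omega u\|_\infty\le C\operatorname{Lip}(u)/\Omega.\tag{2}$$

The next lemma bounds the contribution of each discarded frequency band, uniformly in time.

**Lemma 1.** *Let $T,T'\in\mathcal C$, let $f$ be Lipschitz, and let $w=\Delta_\Omega(f\circ T'^j)$ with $j\ge0$ and $\Omega\ge1$. Then*
$$|\mu_T(w\circ T-w\circ T')|\le C\Omega^{-s}\|f\|_\infty+C\|f\|_{C^1}\,\mu_T(e_{T'}).$$

The two terms have different sources. Oscillations along unstable directions average out, because $\mu_T$ is smooth in those directions. Along stable directions $\mu_T$ is singular, but there $f\circ T'^j$ remains Lipschitz.

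**Lemma 2.** *Let $T,T'\in\mathcal C$, let $J,\Omega\ge1$, and let $v=S_\Omega\sum_{j<J}f\circ T'^j$. Then*
$$\big|\mu_T(f)-\mu_{T'}(f)-\mu_T(v\circ T-v\circ T')\big|\le CJ\Omega^{-s}\|f\|_\infty+C\|f\|_{C^1}\big(J^2\mu_T(e_{T'})+e^{-J/B}\big).$$

Bounding the residual term by its size gives a guarantee for plain emulation.

**Corollary 1.** *If $\mu_T(e_{T'})\le\varepsilon\le1/2$, then $W_1(\mu_T,\mu_{T'})\le C\varepsilon^{s/\beta}\log^2(1/\varepsilon)$.*

The exponent $s/\beta$ already occurs on the circle. Let
$$\rho_p(x)=1+\delta\sum_{j=0}^p\cos(2\pi2^jx),\qquad \delta=c2^{-ps}.$$
Doubling sends $\rho_p$ to the same sum without its last term. Let $\Psi$ be the increasing map that fixes $0$ and transports this density back to $\rho_p$. The map $x\mapsto\Psi(2x)$ is bounded in $C^\beta$, lies within $C2^{-p\beta}$ of doubling, and preserves $\rho_p$. Yet testing against $\cos(2\pi x)$ gives $W_1(\rho_p,1)\ge\delta/(4\pi)$. To avoid this loss, we will estimate the residual term.

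## 5 Main Results: Learning at the One-step Rate

Until the last sentence of Theorem 1, assume $D\ge\beta^2/s$. Set
$$\ell=\log n,\qquad h=n^{-1/D},\qquad q=\beta/s\in(1,2],\qquad J=\lceil B\ell\rceil.$$
The assumption reads $D\ge\beta q$, and it implies $h^\beta\ge1/n$.

We first reduce the problem to estimating finitely many averages. Let $\omega$ range over the powers of two in $[2,1/h]$. For each node $a$ of the grid of mesh $1/\omega$ on $\mathbb T^d$, define the tent function
$$\tau_{\omega,a}(z)=\prod_{i=1}^d(1-\omega|z_i-a_i|)_+.$$
The tests at scale $\omega$ are
$$\Phi_\omega=\Big\{\omega^{-1}\sum_a b_a\tau_{\omega,a}:\ b_a\in\{-1,0,1\},\ \#\{a:b_a\ne0\}\le2\cdot5^dB\omega^D\Big\}.$$
Sparsity lets us exploit the dimension of the attractor without knowing its location. For $f\in\Phi_\omega$,
$$\|f\|_\infty\le1/\omega,\qquad \operatorname{Lip}(f)\le2\sqrt d,\qquad \log(2|\Phi_\omega|)\le C\omega^D\ell.\tag{3}$$
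Given estimates $\widehat I_\omega(f)$ of $\mu_T(f)$, define the matching loss
$$\mathcal L(T')=\sum_\omega\max_{f\in\Phi_\omega}\big|\mu_{T'}(f)-\widehat I_\omega(f)\big|.$$

**Proposition 2.** *Suppose that*

- *(a) a set $\mathcal V\subset\mathcal C$ contains $T$, and $\mu_T(e_{T'})\le\varepsilon_{\rm FIT}$ for all $T'\in\mathcal V$;*
- *(b) the estimates satisfy $\mathcal L(T)\le\varepsilon_{\rm EST}$;*
- *(c) a map $\overline T\in\mathcal V$ minimizes $\mathcal L$ over $\mathcal V$ to within $\varepsilon_{\rm OPT}$.*

*Then*
$$W_1(\mu_{\overline T},\mu_T)\le C\big(\varepsilon_{\rm EST}+\varepsilon_{\rm OPT}+\ell^2\varepsilon_{\rm FIT}+\ell h^\beta\big).$$

We next remove the dependence in the data and then control $\varepsilon_{\rm FIT}$ and $\varepsilon_{\rm EST}$.

### 5.1 Controlling Dependence

The first half of a deterministic orbit determines the second half, so splitting it does not produce independent samples. We restore independence by thinning the orbit and adding a small jitter.

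Let $L=\lceil6B\ell\rceil$ and $N=\lfloor(n-1)/(2L)\rfloor$. Draw $\zeta_i,\zeta_i'$ independently and uniformly from $[-n^{-3},n^{-3}]^d$, and form
$$(X_i,Y_i)=(z_{iL}+\zeta_i,\ z_{iL+1}+\zeta_i'),\qquad 1\le i\le2N.\tag{4}$$
The *ideal sample* consists instead of the pairs $(Z_i+\zeta_i,\,TZ_i+\zeta_i')$, with independent $Z_i\sim\mu_T$.

**Lemma 3.** *The law of the sample (4) is within $C/n$ of the law of the ideal sample in total variation.*

### 5.2 Controlling One-step Error

We use the first $N$ pairs to define
$$\mathcal V=\{T'\in\mathcal C:\ |T'X_i-Y_i|<n^{-2}\text{ for all }i\le N\}.\tag{5}$$
Parts of the attractor may carry very little mass, and a fitted map can be inaccurate there. We therefore bound a moment of the error.

**Lemma 4.** *For the ideal sample, $T\in\mathcal V$, and with probability at least $1-1/n$,*
$$\sup_{T'\in\mathcal V}\|e_{T'}\|_{L^q(\mu_T)}\le C\ell^3h^\beta.\tag{6}$$

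### 5.3 Controlling Estimation Error

Choose $\widehat T\in\mathcal V$ using only the first $N$ pairs. For $f\in\Phi_\omega$, set
$$\Omega_\omega=h^{-1}(\omega h)^{-1/s},\qquad v_f=S_{\Omega_\omega}\sum_{j<J}f\circ\widehat T^j.$$
Our estimate is
$$\widehat I_\omega(f)=\mu_{\widehat T}(f)+\frac1N\sum_{i=N+1}^{2N}\big(v_f(Y_i)-v_f(\widehat TX_i)\big).\tag{7}$$
The first term is the emulator's long-run average. The second estimates the long-run effect of its one-step errors.

Coarser tests receive *less* smoothing. They have larger amplitude, so they require a smaller relative bias. There are also fewer of them, so we can tolerate a larger variance for each one.

**Lemma 5.** *For the ideal sample, condition on any first half for which (6) holds. Then $\mathbb E\,\mathcal L(T)\le C\ell^6h^\beta$.*

### 5.4 RCM: Putting the Pieces Together

> **Algorithm 1: Residual-Corrected Matching**
>
> **Input:** A trajectory $z_0,\dots,z_n$.
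>
> 1. Form the pairs (4).
> 2. From the first half, form $\mathcal V$ by (5) and choose $\widehat T\in\mathcal V$.
> 3. From $\widehat T$ and the second half, compute the estimates (7).
> 4. Choose $\overline T\in\mathcal V$ that minimizes $\mathcal L$ to within $1/n$.
>
> **Output:** The emulator $\overline T$ and its measure $\mu_{\overline T}$.

**Theorem 1.** *Let $\beta\ge2$ and $D\ge\beta^2/(\beta-1)$. For every $T\in\mathcal C$ and every standard initial law, RCM satisfies*
$$\mathbb E\,W_1(\mu_{\overline T},\mu_T)\le C\,n^{-\beta/D}\log^6n.$$
*For smaller $D$, running RCM with $\beta^2/(\beta-1)$ in place of $D$ gives the bound $Cn^{-(\beta-1)/\beta}\log^6n$.*

**Remark 1.** The rate can be faster than $n^{-1/2}$. For $\beta=8$ and $D=10$, it is $\widetilde O(n^{-0.8})$, compared with $n^{-0.1}$ for time averaging. It is also faster than $n^{-\beta/(2\beta-2+D)}$, the optimal rate for learning a $C^{\beta-1}$ density on a $D$-dimensional cube from independent samples (Niles-Weed and Berthet, 2022).

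## 6 A Matching Lower Bound

We now show that the exponent in Theorem 1 cannot be improved.

**Theorem 2.** *Let $d\ge3$, $1<D<d$ and $\beta\ge2$. There is a class $\mathcal C$ with these parameters such that, for every fixed initial law and every possibly randomized estimator,*
$$\sup_{T\in\mathcal C}\mathbb E\,W_1(\widehat\mu,\mu_T)\ge c\,n^{-\beta/D}.$$
*The same bound holds if the learner evaluates $T$ at $n$ adaptively chosen points. Moreover, some $T\in\mathcal C$ satisfies $W_1(\nu,\mu_T)\ge cn^{-1/D}$ for every probability measure $\nu$ supported on at most $n+1$ points.*

The hard systems are solenoids (Smale, 1967). We divide the attractor into at least $2n$ pieces and hide one bit in each, as in classical lower bounds for integration (Bakhvalov, 1959). A bit displaces the image of its piece in a contracting direction. One evaluation reveals at most one bit, while the physical measure reflects all of them.

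## 7 Conclusion

For $\beta\ge2$ and $\beta^2/(\beta-1)\le D<d$, the worst-case minimax rate for learning the physical measure of a hyperbolic attractor is $n^{-\beta/D}$, up to logarithms. One passive trajectory attains it, through an emulator matched to residual-corrected statistics. Our analysis assumes exact observations and known class parameters. Removing these assumptions, finding the optimal rate for smaller $D$, and treating non-uniformly hyperbolic systems are natural next steps.

## A Proof of Results in Section 3

### A.1 Proof of Proposition 1

Let $\Lambda$ be the attractor. We use the following classical facts (Bowen, 1975; Hirsch et al., 1977; Viana, 1997). They are not used elsewhere in the paper.

1. The unstable and stable subspaces are continuous on $\Lambda$. In a suitable continuous norm, one step strictly expands the former and strictly contracts the latter. The set $\Lambda$ has arbitrarily small compact forward-invariant neighborhoods.

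2. Local stable and unstable manifolds are discs with uniformly bounded $C^\beta$ norms. The unstable ones lie in $\Lambda$, and the stable ones foliate a neighborhood of $\Lambda$. Sliding along stable leaves between uniformly transverse discs of bounded curvature is bi-Hölder and absolutely continuous. Its Jacobian is uniformly Hölder and bounded away from zero.

3. Let $J^u$ and $J^{st}$ be the Jacobians of $T$ along unstable and stable leaves, and let $J^\perp=|\det DT|/J^{st}$. The conditional densities $\rho$ of the SRB measure on unstable discs, and $\varrho$ of Lebesgue measure on stable discs, satisfy
$$\frac{\rho(z)}{\rho(z')}=\prod_{j\ge1}\frac{J^u(T^{-j}z')}{J^u(T^{-j}z)},\qquad \frac{\varrho(z)}{\varrho(z')}=\prod_{j\ge0}\frac{J^\perp(T^jz')}{J^\perp(T^jz)}.$$

4. There is a finite Markov partition, and the symbols at times $t-p,\dots,t+p$ determine the state at time $t$ to within $Ce^{-cp}$. Under the SRB measure, the forward itinerary has a Gibbs law $\mathfrak m$. Under volume on an unstable slice of a partition element, it has a uniformly Hölder density with respect to $\mathfrak m$.

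5. A law with a uniformly Hölder density with respect to $\mathfrak m$ is, after $j$ shifts, within $Ce^{-cj}$ of $\mathfrak m$ in total variation. The same holds for $\mathfrak m$ conditioned on an initial word, counting shifts from the end of that word.

For (a), let $Q_z(v)$ be the squared norm of the unstable component of $v$ minus that of its stable component, in the norm of Fact 1. Extend $Q$ continuously. The cone inequality holds on $\Lambda$. By compactness it holds on a small neighborhood, where $Q$ is also negative definite along stable leaves. Choose $U$ and a forward-invariant $K\subset U$ well inside this neighborhood.

For (b) and (c), take logarithms in Fact 3. Backward iterates contract unstable leaves exponentially, and forward iterates contract stable leaves exponentially. The two series therefore converge in $C^s$ and in Lipschitz norm, respectively, along the leaves. A finite cover by foliation boxes and a smooth partition of unity give the required mixtures. The domination in (b) holds because the conditional densities are bounded below. The covering bound in (c) follows from the definition of upper box dimension. This fixes $A$.

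For (d), slide each unstable plaque along stable leaves onto $\Lambda$. This changes the state at time $t$ by at most $Ce^{-ct}$. By Fact 2, the measure of the plaque becomes a sum of boundedly many uniformly Hölder densities on unstable slices. By Fact 4, the itinerary under any standard law then has a uniformly Hölder density with respect to $\mathfrak m$.

Apply Fact 5 successively to the windows $[iL-L/3,iL+L/3]$. With probability at least $1-CNe^{-cL}$, their words agree with independent stationary words. Fact 4 now gives (d) for sufficiently large $B$. ∎

## B Proof of Results in Section 4

### B.1 An Oscillatory Integral

Let $P(z)=(1+|z|)^{-d-1}$. We will apply the following lemma to both kinds of plaques.

**Lemma 6.** *Let $\sigma,A_0\ge1$. Let $\kappa$ be a Schwartz function on $\mathbb R^d$ whose Fourier transform has compact support $\Xi$, with $0\notin\Xi$. For every sufficiently small $r_0$, there is a constant $C$ with the following property.*

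*Let $V\subset\mathbb R^m$ be a ball of radius $r_0$, and let $F:3V\to\mathbb R^d$ satisfy $\|DF\|_{C^\sigma}\le A_0$. Suppose that at some $t_*\in V$,*
$$|DF(t_*)v|\ge|v|/A_0\ \text{ for all }v,\qquad |DF(t_*)^\top\xi|\ge|\xi|/A_0\ \text{ for all }\xi\in\Xi.$$
*Then for all $g\in C^\sigma(\mathbb R^m)$ supported in $V$, all $z\in\mathbb R^d$ and all $\Omega\ge1$,*
$$\Big|\int\kappa_\Omega(z-F(t))g(t)\,dt\Big|\le C\Omega^{-\sigma}\|g\|_{C^\sigma}\int_{2V}P_\Omega(z-F(t))\,dt.$$

*Proof.* Let $F_0$ be the affine approximation of $F$ at $t_*$. Replace $F$ by $F_0+\chi(F-F_0)$, where $\chi$ is a smooth cutoff that equals one on $2V$, is supported inside $3V$, and satisfies $|\nabla\chi|\le C/r_0$. This extends $F|_{2V}$ to $\mathbb R^m$. For small $r_0$, the extension satisfies
$$\|DF-DF(t_*)\|_\infty\le\frac1{8A_0},\qquad \|DF\|_{C^\sigma}\le C.$$

The extension is proper, so some $t_0$ minimizes $|z-F(t)|$. The vector $b=\Omega(z-F(t_0))$ is orthogonal to the range of $DF(t_0)$. For $\epsilon\in[0,1]$, define
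$$E_t(\epsilon)=\int_0^1DF(t_0+\epsilon\tau t)\,t\,d\tau,\qquad H_t(\epsilon)=\kappa(b-E_t(\epsilon))\,g(t_0+\epsilon t).$$
We have $|E_t(\epsilon)-DF(t_0)t|\le|t|/(4A_0)$ and $|DF(t_0)t|\ge7|t|/(8A_0)$. Orthogonality therefore gives
$$|b-E_t(\epsilon)|\ge c(|b|+|t|).\tag{8}$$
After a change of variables, the integral in the lemma equals $\Omega^{d-m}\int H_t(1/\Omega)\,dt$.

As functions of $\epsilon$, both $E_t$ and $g(t_0+\epsilon t)/\|g\|_{C^\sigma}$ have $C^\sigma$ norms bounded by a polynomial in $|t|$. By (8) and the rapid decay of all derivatives of $\kappa$,
$$\|H_t\|_{C^\sigma[0,1]}\le C\|g\|_{C^\sigma}P(b)(1+|t|)^{-m-1}.$$

Each Taylor coefficient of $H_t$ at $\epsilon=0$, of order less than $\sigma$, is a finite sum of terms
$$\text{polynomial}(t)\cdot(\partial^\alpha\kappa)(b-DF(t_0)t).$$
The last factor is a Schwartz function of $t$ with spectrum in $-DF(t_0)^\top\Xi$. This set avoids a neighborhood of zero, so all moments of that factor vanish. Hence every Taylor coefficient integrates to zero, and the remainder gives
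$$\Big|\int\kappa_\Omega(z-F(t))g(t)\,dt\Big|\le C\Omega^{-\sigma}\|g\|_{C^\sigma}\,\Omega^{d-m}P(b).$$

Suppose first that $t_0\in2V$. The points of $2V$ within $1/\Omega$ of $t_0$ have volume at least $c\Omega^{-m}$, and on them $P_\Omega(z-F(t))\ge c\Omega^dP(b)$. This proves the claim.

If $t_0\notin2V$, then (8) gives $|z-F(t)|\ge c|t-t_0|\ge cr_0$ for $t\in V$. Rapid decay gives $|\kappa_\Omega(z-F(t))|\le C\Omega^{-\sigma}P_\Omega(z-F(t))$ on $V$, and the claim follows directly. ∎

### B.2 Proof of Lemma 1

Write $u=f\circ T'^j$ and $\Delta_\Omega u=\kappa_\Omega*u$. The kernel $\kappa$ is even and has spectrum in $\{1\le|\xi|\le4\}$.

**Step 1: Splitting the frequencies.** Call a $k$-plane *positive at $z$* if $Q_z\ge B^{-3}$ on its unit vectors. Call a $(d-k)$-plane *negative at $z$* if $Q_z\le0$ on it. For a closed set $O$, let $\Sigma^+(O)$ be the set of unit vectors orthogonal to a plane that is positive at some point of $O$. Define $\Sigma^-(O)$ in the same way from negative planes. Both sets are compact and symmetric.

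A positive and a negative plane at the same point intersect trivially, so they span $\mathbb R^d$. Thus $\Sigma^+(\{z\})$ and $\Sigma^-(\{z\})$ are disjoint. By compactness, the same holds for a small closed ball around $z$. Cover $K$ by the interiors of finitely many such balls $O_a\subset U$.

For each $a$, choose a smooth even function $m_a$ on the sphere that vanishes near $\Sigma^+(O_a)$ and equals one near $\Sigma^-(O_a)$. Define
$$\widehat{\kappa^{a,+}}(\xi)=m_a(\xi/|\xi|)\,\widehat\kappa(\xi),\qquad \kappa^{a,-}=\kappa-\kappa^{a,+}.$$
By compactness, every $\xi$ in the spectrum of $\kappa^{a,+}$ has projection of length at least $c|\xi|$ on every positive plane over $O_a$. The same holds for $\kappa^{a,-}$ and negative planes.

Take smooth functions $\chi_a$, supported in the interiors of the $O_a$, that sum to one on $K$. Then $w=w^++w^-$ on $K$, where
$$w^\pm=\sum_a\chi_a\cdot(\kappa_\Omega^{a,\pm}*u).$$
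Since $Tz,T'z\in K$ for $\mu_T$-almost every $z$, it suffices to treat $w^+$ and $w^-$. Below, we split plaque densities by a fixed smooth partition of unity on $\frac12\mathbb B^m$. It is subordinate to balls $V$ that are small enough for Lemma 6 and satisfy $3V\subset\mathbb B^m$.

**Step 2: The function $w^+$ has small averages.** Let $(F,\rho)$ be an unstable plaque. Let $\widetilde F$ be a lift to $\mathbb R^d$ of $T\circ F$ or of $T'\circ F$. By Assumption 1(a), its tangent planes are positive, $|D\widetilde Fv|\ge c|v|$, and $\|D\widetilde F\|_{C^s}\le C$.

Let $g$ be one piece of $(\chi_a\circ\widetilde F)\rho$, so that $\|g\|_{C^s}\le C$. If $g\ne0$, Lemma 6 applies with $\sigma=s$ and with $t_*$ any point where $g\ne0$. Since $\kappa^{a,+}$ is even and $P_\Omega$ has bounded integral,
$$\Big|\int(\kappa_\Omega^{a,+}*u)(\widetilde F(t))\,g(t)\,dt\Big|\le\|u\|_\infty\int_{\mathbb R^d}\Big|\int\kappa_\Omega^{a,+}(z-\widetilde F(t))\,g(t)\,dt\Big|\,dz\le C\Omega^{-s}\|f\|_\infty.$$
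Sum over the pieces and over $a$, and integrate over the plaques of $\mu_T$. This gives
$$|\mu_T(w^+\circ T)|+|\mu_T(w^+\circ T')|\le C\Omega^{-s}\|f\|_\infty.\tag{9}$$

**Step 3: The function $w^-$ is Lipschitz.** Let $\widetilde\chi_a$ be smooth, supported in $O_a$, and equal to one near $\operatorname{supp}\chi_a$. Fix $z\in\operatorname{supp}\chi_a$. By rapid decay, $(1-\widetilde\chi_a)u$ contributes at most $C\Omega^{-1}\|f\|_\infty$ to $\kappa_\Omega^{a,-}*u(z)$.

For the remaining part, apply Assumption 1(b) to $T'$ and lift each stable plaque to $\mathbb R^d$:
$$\kappa_\Omega^{a,-}*(\widetilde\chi_au)(z)=\int\sum_{p\in\mathbb Z^d}\int\kappa_\Omega^{a,-}(z+p-G(t))\,(\widetilde\chi_au)(G(t))\,\varrho(t)\,dt\,d\Pi.$$
Because $T'^j\circ G$ is $B$-Lipschitz, each piece of $((\widetilde\chi_au)\circ G)\varrho$ has $C^1$ norm at most $C\|f\|_{C^1}$. Lemma 6 with $\sigma=1$ bounds the absolute value of the last display by
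$$C\Omega^{-1}\|f\|_{C^1}\int\sum_p\int_{\mathbb B^{d-k}}P_\Omega(z+p-G(t))\,dt\,d\Pi\le C\Omega^{-1}\|f\|_{C^1}.$$
The last inequality uses the domination in Assumption 1(b).

The same argument applies to each kernel $\partial_i\kappa^{a,-}$, whose spectrum is no larger. Since $\partial_i(\kappa_\Omega^{a,-})=\Omega(\partial_i\kappa^{a,-})_\Omega$, we obtain $\operatorname{Lip}(w^-)\le C\|f\|_{C^1}$. Therefore
$$|\mu_T(w^-\circ T-w^-\circ T')|\le C\|f\|_{C^1}\mu_T(e_{T'}).$$
Together with (9), this proves the lemma. ∎

### B.3 Proofs of Lemma 2 and Corollary 1

Let $u=\sum_{j<J}f\circ T'^j$. The measure $\mu_T$ is standard. Assumption 1(d) for $T'$, with $N=1$, therefore gives
$$|\mu_T(f\circ T'^J)-\mu_{T'}(f)|\le Be^{-J/B}\operatorname{Lip}(f).$$
By (1), it remains to bound the effect of replacing $u$ by $v=S_\Omega u$.

We have $\operatorname{Lip}(u)\le JB^J\operatorname{Lip}(f)$. By (2), some integer $i_0\le CJ$ satisfies
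$$\|u-S_{2^{i_0}\Omega}u\|_\infty\le Ce^{-J/B}\operatorname{Lip}(f).$$
Moreover,
$$S_{2^{i_0}\Omega}u-v=\sum_{j<J}\sum_{0\le i<i_0}\Delta_{2^i\Omega}(f\circ T'^j).$$
Apply Lemma 1 to each summand. The first terms form geometric series and total at most $CJ\Omega^{-s}\|f\|_\infty$. The second terms total at most $CJ^2\|f\|_{C^1}\mu_T(e_{T'})$. This proves Lemma 2.

For the corollary, let $f$ be 1-Lipschitz with $f(0)=0$. Take $J=\lceil B\log(1/\varepsilon)\rceil$ and $\Omega=\varepsilon^{-1/\beta}$. By (2), the residual term in Lemma 2 is at most $CJ\Omega\varepsilon=CJ\varepsilon^{s/\beta}$. The right side of that lemma is at most $CJ^2\varepsilon^{s/\beta}$. ∎

## C Proof of Results in Section 5

### C.1 Proof of Proposition 2

Let $\delta=\mu_{\overline T}-\mu_T$, and let $\phi$ be 1-Lipschitz. Define the multilinear interpolants
$$\phi_1=\phi(0),\qquad \phi_\omega=\sum_a\phi(a)\tau_{\omega,a}.$$
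They satisfy $\|\phi-\phi_\omega\|_\infty\le\sqrt d/\omega$ and $\operatorname{Lip}(\phi_\omega)\le\sqrt d$. Since the grids are nested, $\phi_\omega-\phi_{\omega/2}$ is a combination of the $\tau_{\omega,a}$ with coefficients of size at most $2\sqrt d/\omega$.

A ball of radius $1/\omega$ meets the supports of at most $5^d$ tents. By Assumption 1(c), at most $2\cdot5^dB\omega^D$ tents have $\delta(\tau_{\omega,a})\ne0$. Hence
$$|\delta(\phi_\omega-\phi_{\omega/2})|\le\frac{2\sqrt d}{\omega}\sum_a|\delta(\tau_{\omega,a})|=2\sqrt d\max_{f\in\Phi_\omega}|\delta(f)|.$$
Let $\omega_*$ be the largest scale, so that $1/(2h)<\omega_*\le1/h$. Summing over scales and using $\delta(\phi_1)=0$ gives
$$|\delta(\phi_{\omega_*})|\le2\sqrt d\big(\mathcal L(\overline T)+\mathcal L(T)\big)\le2\sqrt d\,(2\varepsilon_{\rm EST}+\varepsilon_{\rm OPT}).$$

The remainder $f=\phi-\phi_{\omega_*}$ has $\|f\|_\infty\le Ch$ and $\|f\|_{C^1}\le C$. Apply Lemma 2 with $T'=\overline T$ and $\Omega=1/h$. By (2), $\operatorname{Lip}(v)\le CJ$, so
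$$|\delta(f)|\le CJ\varepsilon_{\rm FIT}+CJh^\beta+CJ^2\varepsilon_{\rm FIT}+C/n.$$
Adding the two bounds and taking the supremum over $\phi$ completes the proof. ∎

### C.2 Proof of Lemma 3

Use the coupling in Assumption 1(d) for $2N$ points. We have $|z_{iL+1}-TZ_i|\le B|z_{iL}-Z_i|$. Translating one jitter variable by a distance $r$ changes its law by at most $Cn^3r$ in total variation. Conditioning on the coupled points and summing over the jitter variables bounds the total variation distance by
$$Cn^3N\,\mathbb E\max_{i\le2N}|z_{iL}-Z_i|\le Cn^5e^{-L/B}\le C/n.\qquad∎$$

### C.3 Proof of Lemma 4

All maps in $\mathcal C$ are $B$-Lipschitz. For large $n$, it follows that $T\in\mathcal V$, and that every $T'\in\mathcal V$ has $e_{T'}(Z_i)\le2n^{-2}$ for $i\le N$.

Fix a dyadic $r\in[h,1]$, and cover $\operatorname{supp}\mu_T$ by at most $Br^{-D}$ balls of radius $r$. For each map, record its Taylor coefficients of order less than $\beta$ at the centers, to accuracy $r^\beta$. Two maps with the same record differ by at most $C_1r^\beta$ on $\operatorname{supp}\mu_T$, where we take $C_1\ge\sqrt d$. Choosing one map per record gives a deterministic net $\mathcal N_r$ with $\log|\mathcal N_r|\le Cr^{-D}\ell$.

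For $G\in\mathcal N_r$, let $E_G=\{e_G>(C_1+2)r^\beta\}$. The points $Z_1,\dots,Z_N$ all miss $E_G$ with probability at most $e^{-N\mu_T(E_G)}$. By a union bound, with probability at least $1-n^{-2}$, every missed $E_G$ satisfies
$$\mu_T(E_G)\le\frac{\log|\mathcal N_r|+2\ell}{N}\le C\ell^2(h/r)^D.$$
If $G$ represents a map $T'\in\mathcal V$, then $E_G$ is missed, because $n^{-2}\le r^\beta$. Consequently,
$$\mu_T\big(e_{T'}>(2C_1+2)r^\beta\big)\le C\ell^2(h/r)^D\qquad\text{for all }T'\in\mathcal V.$$

With probability at least $1-1/n$, this holds for all $O(\ell)$ values of $r$. Summing over the corresponding ranges of $e_{T'}$ gives
$$\mu_T(e_{T'}^q)\le Ch^{\beta q}+C\ell^2\sum_r r^{\beta q}(h/r)^D\le C\ell^3h^{\beta q},$$
where the last step uses $D\ge\beta q$. ∎

### C.4 Proof of Lemma 5

After conditioning, $\widehat T$ and the functions $v_f$ are fixed. Write $e=e_{\widehat T}$, and let $\varepsilon$ be the right side of (6). Fix a scale $\omega$. By (2), (3) and the identity $1+1/s=q$,
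$$\operatorname{Lip}(v_f)\le R:=C\ell(\omega h)^{-q}\qquad\text{for all }f\in\Phi_\omega.$$
Put $\xi_f=v_f\circ T-v_f\circ\widehat T$, so that $|\xi_f|\le Re$. Each summand of (7) differs from $\xi_f(Z_i)$ by at most $CRn^{-3}\le C/n$.

**Bias.** Our choice of $\Omega_\omega$ gives $\Omega_\omega^{-s}/\omega=h^\beta$. Hence Lemma 2 yields
$$|\mu_T(f)-\mu_{\widehat T}(f)-\mu_T(\xi_f)|\le C(\ell h^\beta+\ell^2\varepsilon+1/n)\le C\ell^5h^\beta.$$

**Fluctuation.** Let $H=\log(2|\Phi_\omega|)$ and $b=\varepsilon(N/H)^{1/q}$. Split $\xi_f$ according to whether $e\le b$.

The part with $e\le b$ is bounded by $Rb$ and has second moment at most $R^2\varepsilon^qb^{2-q}$. By Bernstein's inequality and a union bound, its expected maximal deviation over $\Phi_\omega$ is at most
$$CR\Big(\sqrt{\varepsilon^qb^{2-q}H/N}+bH/N\Big).$$
The other part is dominated, for all $f$ simultaneously, by $Re\mathbf 1\{e>b\}$. Its expected maximal deviation is therefore at most $2R\varepsilon^qb^{1-q}$.

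Substituting $b$, and using $1-1/q=1/\beta$ and $H/N\le C\ell^2(\omega h)^D$, we obtain
$$\mathbb E\max_{f\in\Phi_\omega}\Big|\frac1N\sum_{i>N}\xi_f(Z_i)-\mu_T(\xi_f)\Big|\le CR\varepsilon(H/N)^{1/\beta}\le C\ell^5h^\beta(\omega h)^{D/\beta-q}.$$
The last factor is at most one, since $\omega h\le1$ and $D\ge\beta q$. Summing over the $O(\ell)$ scales proves the lemma. ∎

### C.5 Proof of Theorem 1

We first check that the choices in Algorithm 1 can be made measurably. The class $\mathcal C$ is separable in the uniform metric, $\mathcal V$ is relatively open, and $\mathcal L$ is continuous by Corollary 1. Each choice can therefore be the first suitable member of a fixed dense sequence.

For the ideal sample, apply Proposition 2 on the event (6), with $\varepsilon_{\rm FIT}=C\ell^3h^\beta$, $\varepsilon_{\rm EST}=\mathcal L(T)$ and $\varepsilon_{\rm OPT}=1/n$. By Lemma 5, this event contributes at most $C\ell^6h^\beta$ to the expected loss.

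The loss never exceeds $\sqrt d$. By Lemmas 3 and 4, the failure of (6) and the passage to the actual sample add at most $C/n\le Ch^\beta$. This proves the first claim. The second follows because Assumption 1 remains true when $D$ is increased. ∎

## D Proof of Results in Section 6

Constants in this appendix depend only on $d,D,\beta$.

### D.1 The Construction

Let $m=d-1$ and $k=1$. Write $z=(x,y)$, with $x\in\mathbb T$ and $y\in[-\frac12,\frac12)^m$. Set
$$K=\mathbb T\times\{|y|\le1/8\},\qquad U=\mathbb T\times\{|y|<1/6\}.$$

**The solenoid.** Let $M=b^m$ for a large even integer $b$, and let $\lambda=M^{-1/(D-1)}$. We need $\lambda\le1/4$ and a smooth curve $a:\mathbb T\to\mathbb R^m$ such that
$$|a|\le1/16,\qquad |a(x)-a(x+i/M)|\ge\lambda\quad\text{for }1\le i<M.\tag{10}$$

To obtain it, traverse a Hamiltonian cycle of the grid $\{1,\dots,b\}^m$ at constant speed. Two times that differ by $i/M$ give points at the same relative position on different edges. Such points are at distance at least $1/\sqrt2$. Rescaling and smoothing gives $|a|\le1/16$ and separation at least $c_m/b$. Since $D-1<m$, this exceeds $\lambda$ for large $b$.

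For $p\ge0$ and $\alpha\in\mathbb R/M^p\mathbb Z$, define the level-$p$ strand
$$\gamma_p(\alpha)=\sum_{i=1}^p\lambda^{i-1}a(\alpha/M^i).$$
Its derivatives of each order are bounded uniformly in $p$. Suppose that $\alpha\ne\alpha'$ differ by an integer, and let $i\le p$ be the least index such that $M^i$ does not divide that integer. The terms before the $i$-th agree, so (10) gives
$$|\gamma_p(\alpha)-\gamma_p(\alpha')|\ge\lambda^i-\frac{\lambda^i}{8(1-\lambda)}\ge\frac56\lambda^p.\tag{11}$$
Thus $(\alpha,w)\mapsto(\alpha\bmod1,\ \gamma_p(\alpha)+w)$ is injective for $|w|\le0.4\lambda^p$. We call $(\alpha,w)$ the *level-$p$ coordinates*.

**The perturbations.** Let $p_0$ be the least integer such that, with
$$h=\lambda^{p_0},\qquad R=\lfloor1/h\rfloor,\qquad S=M^{p_0}R,$$
we have $S\ge2n$. Then $S\asymp h^{-D}$ and $h\asymp n^{-1/D}$. Put $\varepsilon=h^\beta$. For large $n$, we have $\varepsilon\le\lambda h/16$.

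Fix a nonzero smooth bump $0\le\psi\le1$ supported in $(0,1)$. Fix also a smooth cutoff $0\le\chi\le1$ on $\mathbb R^m$ that equals one on $\{|w|\le1/4\}$ and vanishes on $\{|w|\ge1/3\}$. For $\theta\in\{0,1\}^S$, define in level-$p_0$ coordinates
$$g_\theta(\alpha)=\sum_{i=0}^{S-1}\theta_i\psi(R\alpha-i),\qquad f_\theta=\varepsilon\,g_\theta(\alpha)\,\chi(w/h),$$
and extend $f_\theta$ by zero. Its derivatives of order $j$ are $O(h^{\beta-j})$. Hence $\|f_\theta\|_{C^\beta}\le C$. For large $n$, both $\|Df_\theta\|_\infty$ and $\varepsilon\|g_\theta'\|_\infty$ are at most $1/4$.

Let $\mathbf e$ be a unit vector in $\mathbb R^m$, and set
$$T_\theta(x,y)=\Big(Mx,\ \chi(y)\big[\lambda y+a(x)+f_\theta(x,y)\mathbf e\big]\Big).$$
This map sends each of $K$ and $\mathbb T\times\{|y|\le1/4\}$ into itself.

**Orbits.** Every orbit $z_t=(x_t,y_t)$ in $K$ satisfies, for $t\ge p$,
$$y_t=\gamma_p(M^px_{t-p})+\lambda^py_{t-p}+\mathbf e\sum_{i=1}^p\lambda^{i-1}f_\theta(z_{t-i}).\tag{12}$$
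For $p\in\{p_0,p_0+1\}$, the level-$p$ coordinates of $z_t$ therefore satisfy
$$\alpha=M^px_{t-p},\qquad |w|\le\lambda^p/8+2\varepsilon\le\lambda^p/4.\tag{13}$$
In particular, $f_\theta(z_t)=\varepsilon g_\theta(\alpha_t)$ for $t\ge p_0$, where $\alpha_t=M^{p_0}x_{t-p_0}$.

For any $p$, define a closed curve by
$$\Gamma_p(\xi)=\Big(M^p\xi,\ \gamma_p(M^p\xi)+\varepsilon\mathbf e\sum_{1\le i\le p-p_0}\lambda^{i-1}g_\theta(M^{p-i}\xi)\Big),\qquad \xi\in\mathbb T.$$
The terms of (12) with $i>p-p_0$ total at most $C\lambda^p$, since $\varepsilon\le\lambda^{p_0}$. Thus
$$|z_t-\Gamma_p(x_{t-p})|\le C\lambda^p\ \text{ for }t\ge p,\qquad \operatorname{Lip}(\Gamma_p)\le CM^p.\tag{14}$$

**Invariant measures.** Let $(x_t)_{t\in\mathbb Z}$ be the stationary two-sided orbit of $x\mapsto Mx$. Thus $x_0$ is uniform, and each earlier point is a uniformly chosen preimage of the next. Define $Z_t^\theta=(x_t,y_t^\theta)$ by
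$$y_t^\theta=\sum_{i\ge1}\lambda^{i-1}\big(a(x_{t-i})+\varepsilon g_\theta(\alpha_{t-i})\mathbf e\big).\tag{15}$$
Then $Z_t^\theta\in K$, and $|y_t^\theta-\gamma_{p_0}(\alpha_t)|\le h/12+2\varepsilon\le h/4$. It follows that $T_\theta Z_t^\theta=Z_{t+1}^\theta$. The law $\mu_\theta$ of $Z_0^\theta$ is therefore invariant.

### D.2 Membership in a Common Class

**Lemma 7.** *There are $Q,A,B$, independent of $n$ and $\theta$, for which $T_\theta$ satisfies Assumption 1 with $\mu_{T_\theta}=\mu_\theta$.*

*Proof.* **Part (a).** Smoothness and invariance of $K$ were checked above. Let $H=2\|a'\|_\infty+1$ and $Q(v)=H^2v_x^2-|v_y|^2$. If $Q(v)\ge0$, then on $K$ the $y$-component of $DT_\theta v$ has norm at most
$$\big(\|a'\|_\infty+\tfrac14+\tfrac H2\big)|v_x|\le H|v_x|.$$
Hence $Q(DT_\theta v)\ge H^2(M^2-1)v_x^2\ge c|v|^2$.

**Part (b).** The map sends each disc $\{x\}\times\{|y|\le1/4\}$ into another such disc, with Lipschitz constant at most $1/2$. Take a fixed smooth partition of unity on $\{|y|\le1/6\}$, subordinate to balls whose doubles lie in $\{|y|\le1/4\}$. Integrating the resulting vertical plaques over $x$ gives (b).

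**Part (c).** Restrict $x_0$ to an arc of length $1/2$. The past is then determined by $x_0$ and an independent sequence of inverse branches. Given the branches, both $x_{-i}$ and $\alpha_{-i}$ are affine in $x_0$, with slope $M^{-i}$. By (15), $y_0^\theta$ is a function of $x_0$ with bounded $C^\beta$ norm and slope at most $H$. A smooth partition of unity on $\mathbb T$ now shows that $\mu_\theta$ is standard. We fix $A$ to accommodate these plaques and those of part (b).

By (14), $\operatorname{supp}\mu_\theta$ lies within $C\lambda^p$ of a curve of length at most $CM^p$. It is therefore covered by $CM^p\lambda^{-p}=C\lambda^{-pD}$ balls of radius $\lambda^p$, for every $p$.

**Part (d).** Along any unstable plaque, the derivative of the $x$-coordinate is Lipschitz and bounded away from zero. Under a standard law, $x_0$ therefore has a density with bounded Lipschitz norm. Averaging this density over preimages shows that $x_t$ has density $1+O(M^{-t})$.

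Let $p=\lfloor L/2\rfloor$. Couple $x_{L-p}$ with a uniform variable $\xi_1$, with failure probability at most $CM^{p-L}$. Put $\xi_i=M^{(i-1)L}\xi_1\bmod1$. On success, $\xi_i=x_{iL-p}$ for all $i$.

Form $\xi_i'$ by keeping the first $L$ base-$M$ digits of $\xi_i$ and drawing the rest afresh. The $\xi_i'$ are independent and uniform, and $|\xi_i-\xi_i'|\le M^{-L}$. Applying (14) to the stationary orbit, we can draw independent $Z_i\sim\mu_\theta$ with $|Z_i-\Gamma_p(\xi_i')|\le C\lambda^p$. A second application of (14) gives
$$\mathbb E\max_i|z_{iL}-Z_i|\le C\lambda^p+CM^{p-L}.$$
This proves (d) for sufficiently large $B$. ∎

### D.3 Separation of the Measures

**Lemma 8.** *For all $\theta,\theta'\in\{0,1\}^S$,*
$$W_1(\mu_\theta,\mu_{\theta'})\ge c\,\varepsilon\,\|\theta-\theta'\|_1/S.$$

*Proof.* Let $g=g_\theta-g_{\theta'}$. In level-$(p_0+1)$ coordinates, define
$$\phi=g(\alpha/M)\,\langle w,\mathbf e\rangle\,\chi\big(w/(\lambda h)\big),$$
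and extend it by zero. Since $|g'|\le C/h$, and $|w|\le h$ on the support, $\operatorname{Lip}(\phi)\le C$.

Construct $Z_0^\theta$ and $Z_0^{\theta'}$ from the same sequence $(x_t)$. By (13), both have first coordinate $M\alpha_{-1}$ at this level, and the cutoff equals one at both. Therefore (15) gives
$$\phi(Z_0^\theta)-\phi(Z_0^{\theta'})=\varepsilon\,g(\alpha_{-1})\sum_{i\ge1}\lambda^{i-1}g(\alpha_{-i}).$$
Each $\alpha_{-i}$ is uniform. Applying the Cauchy–Schwarz inequality to the terms with $i\ge2$, we obtain
$$\mu_\theta(\phi)-\mu_{\theta'}(\phi)\ge\varepsilon\Big(1-\frac\lambda{1-\lambda}\Big)\mathbb E\,g(\alpha_0)^2\ge\frac23\,\varepsilon\,\|\psi\|_2^2\,\frac{\|\theta-\theta'\|_1}{S}.\qquad∎$$

### D.4 Proof of Theorem 2

Let $\mathcal C$ be the class from Lemma 7. Draw $\theta$ uniformly, independently of the initial state and of the learner's randomness. At any given point, the value of $T_\theta$ depends on at most one bit of $\theta$, whose index is determined by the point. Reveal that bit at each evaluation, which can only help the learner. Observing the trajectory is a special case of making $n$ adaptive evaluations.

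At the end, at least $S-n\ge S/2$ bits are unrevealed, and they are conditionally independent and uniform. Form $\theta'$ by redrawing them. Then $(\widehat\mu,\theta)$ and $(\widehat\mu,\theta')$ have the same law, and $\mathbb E\|\theta-\theta'\|_1\ge S/4$. The triangle inequality and Lemma 8 give
$$2\,\mathbb E\,W_1(\widehat\mu,\mu_\theta)\ge\mathbb E\,W_1(\mu_\theta,\mu_{\theta'})\ge c\varepsilon\ge c'n^{-\beta/D}.$$

For the last claim, take $\theta=0$. Given $x_0$, the point $y_0$ lies within $\lambda^p/12$ of one of $M^p$ equally likely level-$p$ strands. By (11), a ball of radius $\lambda^p/4$ meets at most one of these clusters in each fiber. Its $\mu_0$-measure is therefore at most $\lambda^pM^{-p}=\lambda^{pD}$.

Consequently, for small $c$, any $n+1$ balls of radius $cn^{-1/D}$ carry at most half of the mass. Transporting $\mu_0$ to their centers costs at least $cn^{-1/D}/2$. ∎
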